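# A Short Proof of a Corrected Convergence Theorem for Targeted Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the posterior convergence theorem of Mukhopadhyay and Dunson for targeted random projection (TARP) in generalized linear models. The theorem is false as stated. Under its hypotheses the TARP posterior can be inconsistent, and there are designs on which no procedure attains the stated rate. We prove the same bound, with the same constants, after two changes: the compressed model must approximate the truth, and the likely outcomes of screening must form a non-random family. Examples show that neither change can be omitted. The proof is short and self-contained. It rests on the monotone likelihood ratio property and Hölder's inequality, and needs no sieve, no tests, no norm concentration for the projection and no growth condition on the link.

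**Some key words:** Compressed regression; Counterexample; Hellinger distance; Monotone likelihood ratio; Posterior contraction; Screening.

**Short title:** Convergence of Targeted Random Projection

## 1 Introduction

When predictors greatly outnumber observations, Bayesian regression can be made tractable by replacing the predictors with a few random linear combinations (Guhaniyogi and Dunson, 2015). The TARP method of Mukhopadhyay and Dunson (2017, 2020), hereafter MD, first screens the predictors at random, favoring those correlated with the response, and then projects the survivors. Their main theorem asserts that the posterior concentrates near the true density at a rate that can be almost parametric.

There are two standard routes to such results. The first uses sieves, entropy bounds and tests (Ghosal et al., 2000; Jiang, 2007), and is the one taken by MD. The second sums square roots of prior probabilities over a partition, using a martingale to control each cell (Walker, 2004; Walker et al., 2007). Closest to our argument is Jiang (2014), who combines such sums with Jensen's inequality for the marginal likelihood, and controls each cell by a minimax test. Both routes require prior mass near the truth.

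Compression can remove this mass. Risk bounds for compressed least squares contain an approximation term (Maillard and Munos, 2009; Kabán, 2014; Slawski, 2018), and minimax rates over $\ell_1$ balls are far from parametric (Raskutti et al., 2011). The theorem of MD has no approximation term, and we show that its assumptions on the design do not compensate. It therefore cannot be proved as stated, and what we prove is a corrected version.

We borrow the square-root device from Walker and the treatment of the denominator from Jiang. The simplification comes from a classical fact: under a monotone likelihood ratio, the nearest alternative is the hardest to distinguish (Karlin and Rubin, 1956). Applied at each covariate value, it gives an explicit least favorable density for every cell. One use of the Cauchy–Schwarz inequality then replaces the martingale or the test. The cells need not have small Hellinger diameter, so the link may grow arbitrarily fast.

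Section 2 describes the method and the claimed rate. Section 3 states the corrected theorem and the counterexamples. All proofs are collected in the Appendix.

## 2 The Method and the Claimed Rate

Let $\mathcal D^n$ consist of $n$ independent copies of $(y,\mathbf x)$, where $\mathbf x\in\mathbb R^p$ has law $\nu_{\mathbf x}$ and $|x_j|<M$. For $h\in\mathbb R$, let
$$g_h(y)=\exp\{y\,a(h)+b(h)+c(y)\}$$
be a non-degenerate probability density with respect to $\nu_y$. The functions $a$ and $b$ are continuously differentiable, $a'$ never vanishes, and the known scale parameter is absorbed into $a,b,c$. The true conditional density is $f_0=g_{h_0(\mathbf x)}$, where $h_0(\mathbf x)=\mathbf x'\beta_0$ and $\|\beta_0\|_1<K$. Thus $|h_0|\le B:=MK$.

### 2.1 Projection and posterior

Let $r_j$ be the sample correlation of $x_j$ and $y$. Given the data, draw independent indicators $\gamma_j\sim\text{Bernoulli}(q_j)$, where $q_j=|r_j|^\delta/\max_i|r_i|^\delta$ and $\delta>0$. Independently, draw an $m\times p$ matrix $\Xi$ with i.i.d. entries, equal to $\pm(2\psi)^{-1/2}$ with probability $\psi\in(0,1/2)$ each and to zero otherwise. The projection is $R_\gamma=\Xi\,\mathrm{diag}(\gamma)$.

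For a projection $R$, the fitted model and its prior $\pi$ are
$$f_\theta=g_{h_\theta(\mathbf x)},\qquad h_\theta(\mathbf x)=(R\mathbf x)'\theta,\qquad \theta\sim N(0,\sigma_\theta^2I_m).$$
We write $\pi\{\cdot\mid\mathcal D^n\}$ for the posterior with $R=R_\gamma$, and use the Hellinger distance
$$d^2(f,f_0)=\iint(\sqrt f-\sqrt{f_0})^2\,d\nu_y\,d\nu_{\mathbf x}.$$
The quantities $p,m,\beta_0,\nu_{\mathbf x}$ may depend on $n$, as may the rate $\varepsilon\in(0,1)$ and the integer $k$ below. Throughout,
$$T=n\varepsilon^2\to\infty.$$

### 2.2 The claim

MD impose two assumptions.

**Assumption (A1)** At each data point, $p^{-1}\sum_jx_j^2|r_j|^\delta$ has a positive limit.

**Assumption (A2)** Among the vectors $\gamma$ with $l$ ones, let $\mathcal M_l$ contain the $p^k$ that are most probable given the data, where $k$ grows with $n$. Then $P(\gamma\notin\bigcup_l\mathcal M_l)\le e^{-T/4}$.

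They also require, for large $n$,

(i) $m|\log\varepsilon^2|<T/4$,

(ii) $k\log p<T/4$,

(iii) $m\log\{1+D(\sigma_\theta\sqrt{6Tpm})\}<T/4$, where $D(t)=t\sup_{|h|\le t}|a'(h)|\,\sup_{|h|\le t}|b'(h)/a'(h)|$.

Their Theorem 1 claims that these conditions imply
$$P(\mathcal B_n)\le2e^{-T/5},\qquad\text{where }\ \mathcal B_n=\Big\{\pi\{d(f,f_0)>4\varepsilon\mid\mathcal D^n\}>2e^{-T/4}\Big\}.\tag{1}$$

We have written $D$ as it is used in their proof. Their statement prints $a'/b'$ and one-sided suprema. The revised version also has $m^2$ under the square root, lets $m\to\infty$, and asks that (A2) hold almost surely. Our results cover all these variants.

## 3 Theory on Predictive Accuracy

The sets $\mathcal M_l$ depend on the data, whereas the proof in MD treats them as fixed. Our first change makes this an assumption.

**Assumption (A2′)** There is a non-random set $\mathcal G\subset\{0,1\}^p$ with $|\mathcal G|\le(p+1)p^k$ and $P(\gamma\notin\mathcal G)\le e^{-T/4}$.

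If the $q_j$ are non-random, (A2) gives (A2′) with $\mathcal G=\bigcup_l\mathcal M_l$.

*Measure of approximation.* For the second change, define the non-decreasing function
$$\omega(t)=\sup\Big\{\int g_u^2/g_v\,d\nu_y-1:\ |u|\le B+1,\ |v-u|\le t\Big\}.$$
It is $O(t^2)$ near zero, by Lemma 1 below. It equals $e^{t^2}-1$ for normal regression with unit variance and $\sinh^2(t/2)$ for logistic regression. Call a matrix $R$ *adequate* if some $\theta^*$ satisfies
$$\|\theta^*\|^2\le\sigma_\theta^2T,\qquad\int\omega\big(2|h_{\theta^*}-h_0|\big)\,d\nu_{\mathbf x}\le\varepsilon^2.\tag{2}$$
Let $\mathcal E_n$ be the event that $R_\gamma$ is adequate.

**The corrected theorem.** The claimed bound holds on this event, and (A1) is not needed.

**Theorem 1.** *Assume (A2′) and (i)–(iii). For all large $n$,*
$$P(\mathcal B_n\cap\mathcal E_n)\le P(\gamma\notin\mathcal G)+e^{-3T/4}\le2e^{-T/4}.$$
*In particular, (1) holds for large $n$ if $P(\mathcal E_n^c)\le e^{-T/5}$.*

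**Remark 1.** Conditions (i)–(iii) are used only to obtain
$$m\log(npm)\le T,\qquad|\mathcal G|\le e^T.\tag{3}$$
The theorem therefore holds under (3) in their place, whatever the link. For Poisson regression, (iii) forces $p=O(n)$, while (3) allows $p\gg n$.

**Remark 2.** If every $f_\theta$ is farther than $4\varepsilon$ from $f_0$, the posterior probability in (1) equals one. So (1) itself requires approximation at the scale $\varepsilon$. Condition (2) asks for somewhat more, since it uses a stronger divergence and bounds $\|\theta^*\|$. We do not claim that it is exactly necessary.

Adequacy can be verified for low-rank designs.

**Proposition 1.** *Suppose $\mathbf x$ lies in a subspace of dimension $r$. Let $\mathcal S_n$ be the event that $h_0(\mathbf x)=\mathbf x'\beta$ for some $\beta$ supported on the selected predictors, with $\|\beta\|\le K$. Put $m_0=\lceil12r^2/\psi\rceil$. For large $n$, $P(\mathcal S_n\setminus\mathcal E_n)\le2^{-\lfloor m/m_0\rfloor}$.*

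**Failure of the original statement.** Take logistic regression with $y$ coded as 1 or 2, and let
$$p=n^3,\qquad T=\log^3n,\qquad k=\lfloor(\log^2n)/15\rfloor,\qquad m\to\infty,\quad m=o(\log^2n).\tag{4}$$
This permits $m=\lceil3\log p\rceil$, which is in the range recommended by MD.

**Theorem 2.** *Under (4), conditions (i)–(iii) hold, and each of the following occurs for designs satisfying (A1) and (A2), with $M=K=2$.*

*(a) For every $\delta>0$, there is an example with two fixed non-zero coefficients in which (A2′) holds and, with probability bounded away from zero, every $f_\theta$ is at least a fixed distance from $f_0$. Hence $\liminf P(\mathcal B_n)>0$.*

*(b) For every $\delta>0$, and every rule assigning a possibly randomized distribution $\Pi$ on densities to the data, there is an example in which (A2′) holds and $E\,\Pi\{d(f,f_0)\le4\varepsilon\}\to0$.*

*(c) For $\delta=100$, there is an example in which $P(\mathcal B_n\cap\mathcal E_n)\to1$.*

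In these examples (A1) holds almost surely. The bound in (A2) holds unconditionally, and also conditionally on the data, almost surely for all large $n$.

**Remark 3.** Part (a) shows that $\mathcal E_n$ cannot be removed from Theorem 1. Part (c) shows that (A2′) cannot be replaced by (A2). Part (b) shows that (1) remains false if one averages over projections or includes $\gamma$ and $\Xi$ in the posterior.

The failure is not confined to these designs. A given column of $\Xi$ vanishes with probability $(1-2\psi)^m$, which is $e^{-o(T)}$ under (iii). Hence (1) fails whenever omitting some predictor costs more than $4\varepsilon$ in Hellinger distance.

**Remark 4.** The main gap in MD is in checking their prior mass condition (c). They bound from below the prior probability that $|h_\theta(\mathbf x)-h_0(\mathbf x)|$ is small at a single $\mathbf x$. The condition concerns an integral over $\mathbf x$, for which the same $\theta$ must work across covariate values.

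## 4 Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between lines. We take $n$ large throughout.

**Some Useful Results**

Let $H(u,v)$ be the Hellinger distance between $g_u$ and $g_v$, so that $\int\sqrt{g_ug_v}=1-H^2(u,v)/2$. By Scheffé's lemma, $H$ is continuous.

**Lemma 1.**

*(a) If $v$ lies between $u$ and $w$, then $\int g_w\sqrt{g_u/g_v}\le\int\sqrt{g_ug_v}$ and $H(u,v)\le H(u,w)$.*

*(b) For small $t$, $\omega(t)\le Ct^2$.*

*(c) For small $\eta$, if $|u|\le B$ and $|v-w|\le\eta$, then $H(u,v)\ge\frac78H(u,w)-C\eta$.*

*Proof.* (a) Since $a$ is monotone, $g_w/g_v$ and $\sqrt{g_u/g_v}$ are monotone in $y$ in opposite directions. Their covariance under $g_v$ is therefore non-positive, which is the first inequality. The second follows from the first and Cauchy–Schwarz:
$$\Big(\int\sqrt{g_ug_w}\Big)^2\le\int g_w\sqrt{g_u/g_v}\ \int\sqrt{g_ug_v}.$$

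(b) The function $A(t)=\log\int e^{ty+c(y)}d\nu_y$ is finite, hence smooth, on the open interval $a(\mathbb R)$, and
$$\log\int g_u^2/g_v=A\{2a(u)-a(v)\}-2A\{a(u)\}+A\{a(v)\}.$$
For $|u|\le B+1$ and small $|v-u|$, the three arguments stay in a compact subinterval. This second difference is then at most $C(v-u)^2$.

(c) If $|w|\le B+1$, use the triangle inequality and $H^2(w,v)\le\int(g_w-g_v)^2/g_v\le\omega(\eta)$.

Otherwise, (a) gives $H(u,w)\ge c_0$, where $c_0>0$ is the minimum of $H(u,\pm(B+1))$ over $|u|\le B$ and both signs. Choose finitely many $u_i$ such that every $|u|\le B$ has $H(u,u_i)\le c_0/24$ for some $i$. Each $H(u_i,\cdot)$ is bounded, continuous and monotone on either side of $u_i$, and so is uniformly continuous. For small $\eta$, it varies by at most $c_0/24$ on intervals of length $\eta$. Thus $H(u,v)\ge H(u,w)-c_0/8\ge\frac78H(u,w)$. ∎

**Proofs of the Theorems**

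**Proof of Theorem 1.** Since $D(t)\ge ct$ for $t\ge1$, condition (iii) gives $m\log(cTpm)\le T/2$. Hence $m=o(T)$ and $m\log(Tpm)\le T/2+o(T)$. Adding (i) gives the first part of (3), and (ii) then gives the second. Note that (3) alone implies $m=o(T)$.

Fix a non-random adequate matrix $R$ with entries bounded by $(2\psi)^{-1/2}$. The posterior probability of interest is $N/Z$, where
$$L_\theta=\prod_{i=1}^n\frac{f_\theta}{f_0}(y_i\mid\mathbf x_i),\qquad N=\int_{d(f_\theta,f_0)>4\varepsilon}L_\theta\,d\pi,\qquad Z=\int L_\theta\,d\pi.$$
Tile $\mathbb R^m$ by a grid of closed cubes of side $\zeta=1/(npm)$. By (3), $\zeta^{-m}\le e^T$. As $\theta$ ranges over a cube, $h_\theta(\mathbf x)$ ranges over an interval of length at most $\eta=M/(n\sqrt{2\psi})=o(\varepsilon)$.

*Bounding the numerator.* Let $Q$ be a cube containing some $\theta$ with $d(f_\theta,f_0)>4\varepsilon$. Let $h_Q(\mathbf x)$ be the point of the interval $\{h_\theta(\mathbf x):\theta\in Q\}$ nearest to $h_0(\mathbf x)$, and put $f_Q=g_{h_Q(\mathbf x)}$. Lemma 1(c) and Minkowski's inequality give $d(f_Q,f_0)\ge3.5\varepsilon-C\eta\ge\sqrt{12}\,\varepsilon$. Therefore $W=\prod_i\sqrt{f_Q/f_0}\,(y_i\mid\mathbf x_i)$ satisfies
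$$EW=\{1-d^2(f_Q,f_0)/2\}^n\le e^{-6T}.$$
For every $\theta\in Q$, the value $h_Q(\mathbf x)$ lies between $h_0(\mathbf x)$ and $h_\theta(\mathbf x)$. So Lemma 1(a) gives $E(L_\theta/W)\le EW$. By Cauchy–Schwarz,
$$E\Big(\int_QL_\theta\,d\pi\Big)^{1/2}\le\Big(EW\int_QE\frac{L_\theta}{W}\,d\pi\Big)^{1/2}\le e^{-6T}\sqrt{\pi(Q)}.$$
The sum of $\sqrt{\pi(Q)}$ over all cubes factors over the coordinates. Comparison with a Gaussian integral bounds each factor by $C\zeta^{-1/2}$, so the sum is at most $e^T$. Since the square root is subadditive,
$$E\sqrt N\le e^{-5T}.\tag{5}$$

*Bounding the denominator.* Let $Q^*$ be a cube containing the point $\theta^*$ of (2). Its diameter is at most one, so
$$\pi(Q^*)\ge(c\zeta)^m\exp\{-(\sigma_\theta\sqrt T+1)^2/(2\sigma_\theta^2)\}\ge e^{-2T}.$$
For $\theta\in Q^*$, monotonicity gives $\omega(|h_\theta-h_0|)\le\omega(2|h_{\theta^*}-h_0|)+\omega(2\eta)$. By (2) and Lemma 1(b), $EL_\theta^{-1}\le(1+2\varepsilon^2)^n\le e^{2T}$. Jensen's inequality now yields
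$$EZ^{-1}\le\pi(Q^*)^{-2}\int_{Q^*}EL_\theta^{-1}\,d\pi\le e^{4T}.\tag{6}$$

*Combining the bounds.* As $N/Z\le1$, Hölder's inequality with (5) and (6) gives
$$E(N/Z)\le E\{(N/Z)^{1/3}\}\le(E\sqrt N)^{2/3}(EZ^{-1})^{1/3}\le e^{-2T}.$$
This bound is uniform in $R$. Now condition on $\Xi$, which is independent of the data. On $\mathcal E_n\cap\{\gamma\in\mathcal G\}$, the posterior probability in (1) is at most the sum of $N/Z$ over the adequate matrices $\Xi\,\mathrm{diag}(\tilde\gamma)$, $\tilde\gamma\in\mathcal G$. This list does not depend on the data, so the sum has expectation at most $|\mathcal G|e^{-2T}\le e^{-T}$. By Markov's inequality, it exceeds $2e^{-T/4}$ with probability at most $e^{-3T/4}$. ∎

**Proof of Theorem 2.** Here $a(h)=h$ and $-b'(h)\in(1,2)$. Thus $D(t)\le2t$ under either definition, and (4) gives (i)–(iii). To verify (A2), it suffices to show that $\gamma$ falls with the required probability in some family of at most $p^k$ vectors. Indeed, given the data, $\bigcup_l\mathcal M_l$ has at least as much mass as any such family.

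For (a) and (b), let $z,w_1,\dots,w_s$ be independent uniform signs, with $s\le\lceil\log^5n\rceil$, and set
$$\mathbf x=(w_1,\dots,w_s,z,\dots,z)'.$$
Let $F_n$ be the event that the sample means of $y$, $z$, $zy$, $w_j$ and $w_jy$ are all within $n^{-1/4}$ of their expectations. Hoeffding's inequality gives $P(F_n^c)\le C(s+1)e^{-\sqrt n/8}$, which is summable and $o(e^{-T})$. Since all the variables are two-valued, on $F_n$ every $r_j$ is within $Cn^{-1/4}$ of the population correlation. In each example the correlation of $z$ and $y$ has a positive limit. As $s/p\to0$, (A1) follows from the Borel–Cantelli lemma.

*Part (a).* Take $s=1$ and $h_0=z+w_1/2$. With $\ell(h)=e^h/(1+e^h)$,
$$0<2\,\mathrm{cov}(y,w_1)=\ell(3/2)-\ell(1/2)<\ell(3/2)+\ell(1/2)-1=2\,\mathrm{cov}(y,z).$$
On $F_n$, every copy of $z$ therefore has $q_j=1$, and $\gamma$ is one of two fixed vectors. This proves (A2) and (A2′).

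Moreover, $q_1$ converges to a limit below one, so $P(\gamma_1=0)$ has a positive limit. When $\gamma_1=0$, every $h_\theta$ is a function of $z$ alone. The triangle inequality then gives
$$d(f_\theta,f_0)\ge\tfrac12\min_{z=\pm1}H(z-\tfrac12,z+\tfrac12)>0.$$
The same example works with $p=\lceil\log n\rceil$. In that case $2^p\le p^k$, and (A2) holds for every dataset.

*Part (b).* We use the hypercube construction of Assouad (1983). Take $s=\lceil\log^5n\rceil$ and $\lambda=(n\log n)^{-1/2}$. For $\tau\in\{-1,1\}^s$, let $f^\tau$ have linear predictor $z+\lambda\sum_j\tau_jw_j$. Its coefficient vector has $\ell_1$ norm $1+s\lambda<2$.

Under any $f^\tau$, on $F_n$, the copies of $z$ have $q_j=1$, while $\sum_{j\le s}q_j\le Csn^{-\delta/4}\le n^{-\delta/5}$. Put $l=\lceil5T/(\delta\log n)\rceil$. The chance of selecting $l$ or more of the $w_j$ is at most $(\sum_{j\le s}q_j)^l\le e^{-T}$. The other outcomes form a fixed family of at most $(s+1)^l=e^{o(T)}\le p^k$ vectors. This proves (A2) and (A2′).

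On $[-2,2]$ we have $H(u,v)\ge c|u-v|$, and hence
$$d^2(f^\tau,f^{\tau'})\ge c\lambda^2\,\#\{j:\tau_j\ne\tau_j'\}.$$
A Hellinger ball of radius $4\varepsilon$ thus contains at most $(s+1)^{CT\log n}=e^{o(s)}$ of the $f^\tau$.

Let $P_\tau$ and $P_*$ be the laws of the data under $f^\tau$ and under the linear predictor $z$, respectively. By Lemma 1(b),
$$E_*(dP_\tau/dP_*)^2\le(1+Cs\lambda^2)^n=e^{o(s)}.$$
Draw $\hat f$ from $\Pi$, and let $A_\tau=\{d(\hat f,f^\tau)\le4\varepsilon\}$. At most $e^{o(s)}$ of these events occur together. By Cauchy–Schwarz,
$$2^{-s}\sum_\tau P_\tau(A_\tau)\le e^{o(s)}\Big\{2^{-s}\sum_\tau P_*(A_\tau)\Big\}^{1/2}\le2^{-s/2}e^{o(s)}\to0.$$
For each $n$, take $f_0=f^\tau$ with $\tau$ minimizing $P_\tau(A_\tau)$.

*Part (c).* Now let $s=n^2$, and let $J$ be uniform on $\{1,\dots,s\}$ and independent of $z$. Set
$$x_j=n^{-3}z+1\{J=j\}\quad(j\le s),\qquad x_j=z\quad(j>s),\qquad h_0=z.$$
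Assumption (A1) holds as before. Let $n_j$ count the observations with $J=j$, and call $j$ *seen* if $n_j>0$. Let $F_n$ now be the event that the sample means of $y,z,zy$ are as above and $\max_jn_j\le\sqrt n$. The last requirement fails with probability at most $n^{2-\sqrt n}$.

On $F_n$, each seen index has $|r_j|\le C\sqrt{n_j/n}\le Cn^{-1/4}$. Every other column of the design is proportional to that of $z$, and so has $q_j=1$. The $q_j$ of the seen indices sum to at most $n^{-20}$, so more than $k$ of them are selected with probability at most $n^{-20k}\le e^{-T}$. The other outcomes number at most $(n+1)^k\le p^k$. This proves (A2).

Writing $\xi_j$ for the columns of $\Xi$, we have
$$h_\theta(\mathbf x)=z\,v'\theta+\gamma_J\,\xi_J'\theta,\qquad v=\sum_{j>s}\xi_j+n^{-3}\sum_{j\le s}\gamma_j\xi_j.$$
By the central limit theorem, $\|v\|\ge n$ with probability tending to one. In that case $\theta^*=v/\|v\|^2$ has $\|\theta^*\|\le1/n$ and $|h_{\theta^*}-h_0|\le C\sqrt m/n$, so $\mathcal E_n$ holds.

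With probability tending to one, the discarded indices are exactly the seen ones. The likelihood then depends only on $v'\theta$. The component of $\theta$ orthogonal to $v$ keeps its prior law, independently of $v'\theta$.

The first two coordinates of $\xi_j$ take each of the values $(1,\pm1)/\sqrt{2\psi}$ with probability $\psi^2$. One of these two orthogonal vectors is at distance at least one from any given line through the origin. So, with probability tending to one, at least a fraction $\psi^2/2$ of the indices $j\le s$ are selected and have $\xi_j$ at distance at least one from $\mathbb Rv$.

When $J$ is such an index, $h_\theta(\mathbf x)$ has, under the posterior, an independent normal summand of variance at least $\sigma_\theta^2$. Hence $|h_\theta(\mathbf x)-h_0(\mathbf x)|\ge\sigma_\theta/2$ with posterior probability at least $1/2$. By Lemma 1(a), the posterior mean of $d^2(f_\theta,f_0)$ is at least $c$. Since $d^2\le2$ and $\varepsilon\to0$, the event $\mathcal B_n$ occurs. ∎

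**Proof of Proposition 1.** Condition on a value of $\gamma$ for which $\mathcal S_n$ holds. Let $U$ be a $p\times r$ matrix with orthonormal columns whose span contains all values of $\mathrm{diag}(\gamma)\mathbf x$. The rows of $\Xi U$ are independent with identity covariance, and its entries have fourth moments at most $3/(2\psi)$. For a block $G$ of $m_0$ rows,
$$E\|G'G/m_0-I\|_F^2\le3r^2/(2\psi m_0)\le1/8.$$
Thus $G'G\succeq(m_0/2)I$ with probability at least $1/2$. One of $\lfloor m/m_0\rfloor$ disjoint blocks has this property, except with the stated probability. Set $\theta^*=G(G'G)^{-1}U'\beta$ on that block and zero elsewhere. Then $U'\Xi'\theta^*=U'\beta$, so $h_{\theta^*}=h_0$. Also $\|\theta^*\|^2\le2K^2/m_0\le\sigma_\theta^2T$. ∎
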